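# Exact Tests on a Factor Model with Unobservable Factors in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar and Reiß derived exact tests of the hypothesis that $K$ observed factors account for all correlations among $p$ variables, and asked what can be done when the factors are not observed. For every scale-invariant Lipschitz test based on the residual correlation matrix, we construct a randomized test which does not use the factors. Its rejection probability equals $\alpha$ exactly, for all loadings, error variances and factor processes, under normal or elliptical errors. If the data are independent and normal and all $K$ factors are strong, the two test functions differ by at most $1/M$ with probability at least $1-e^{-M}$. Here $M$ may be as large as a small fixed power of the sample size $T$. It bounds $K$ and the Lipschitz constant, and $T/M\le p\le e^M$. The powers agree asymptotically at every alternative, or mixture of alternatives, within Kullback–Leibler divergence $o(M)$ of such a model. For $p\le(1-M^{-1/4})(T-K)$ this covers all three tests of Bodnar and Reiß, up to a vanishing shift of the critical values. If the number of strong factors is estimated, the size is within $e^{-2M}$ of $\alpha$ in the normal model.

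## 1 Introduction

A factor model explains the dependence among many variables by a few common sources. The idea goes back to Spearman [23] in psychology and underlies the arbitrage pricing theory of Ross [21]. In most applications the sources are not measured. The factors and their number then have to be estimated (see, e.g., Bai and Ng [2], Bai [1]), which makes it difficult to check whether the model holds.

Let $\mathbf X_t$ be the vector of $p$ variables recorded at time $t$, and write
$$\mathbf X_t=\mathbf B\mathbf f_t+\mathbf u_t,\qquad t=1,\dots,T, \tag{1}$$
with a $p\times K$ loading matrix $\mathbf B$. The model is called valid if the errors have a diagonal covariance matrix. For observed factors and normal data, Bodnar and Reiß [3] proposed three tests of validity. They use the largest partial correlation of the residuals ($T_{el}$), the largest multiple correlation ($T_{pr}$), and the likelihood ratio ($T_{LR}$). The null distributions contain no unknown parameter, so the tests are exact, also when $p$ and $K$ are large. The paper ends by asking how to extend them to unobservable factors, possibly of unknown number.

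The usual tests for that case are asymptotic. The chi-square limit of the likelihood ratio fails at singular parameters (Drton [8]) and in high dimensions (He, Wang and Xu [12]). Inserting estimated factors can invalidate a test of residual correlation (Juodis and Reese [14]). Fan, Masini and Medeiros [11] justify maximum-type tests under strong factors. Sturma, Drton and Leung [25] obtain asymptotic validity at singularities by testing the polynomial constraints studied by Drton, Sturmfels and Sullivant [9].

In finite samples, the mosaic permutation test of Spector et al. [24] is exact, but it requires known loadings. Maximized Monte Carlo tests (Dufour [10]) and universal inference (Wasserman, Ramdas and Balakrishnan [26]) bound the rejection probability from above. Wijsman [27] and Linnik [16] construct tests with constant rejection probability under polynomial constraints in exponential families, without a high-dimensional power theory. We know of no earlier exact test that reproduces the tests of [3] when both factors and loadings are unknown.

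Our null hypothesis is
$$H_0:\quad \mathbf u_t=\sigma_t\mathbf D^{1/2}\boldsymbol\theta_t,\qquad t=1,\dots,T. \tag{2}$$
Here $\mathbf D$ is diagonal and positive definite. The $\boldsymbol\theta_t$ are independent, uniform on the unit sphere of $\mathbb R^p$, and independent of the process $(\mathbf f_t,\sigma_t)_{t\le T}$. This process and the matrix $\mathbf B$ are arbitrary. Thus $H_0$ contains normal errors, multivariate $t$ errors and common stochastic volatility, and the factors may be weak, absent or serially dependent.

The contribution of this paper is a transfer theorem. It takes any invariant Lipschitz test $\psi$ for observed factors and returns a test $\phi$ that uses only $\mathbf X_1,\dots,\mathbf X_T$ and auxiliary random numbers. The new test has rejection probability exactly $\alpha$ on all of $H_0$. In high-dimensional normal models with strong factors, it agrees with $\psi$ up to a vanishing error, outside an event of exponentially small probability. The number of factors may grow as a power of $T$, and no limit law for the test statistic is needed.

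We build $\phi$ as the final value of a bounded martingale. Replicating a payoff by betting is the idea behind the game-theoretic central limit theorem of Shafer and Vovk [22]. Martinez-Taboada and Ramdas [17] use betting to reach Gaussian efficiency for a bounded mean, and Koning and van Meer [15] study the martingale of conditional rejection probabilities of a test. Our task is to find bounded bets that are exactly fair under (2), and to show that they suffice to replicate a general test in high dimensions.

Section 2 presents the two facts on which the method rests. Section 3 gives a class of exact tests for finite $p$ and $T$, and Section 4 contains the transfer theorem. Section 5 treats the three tests of [3], the power, and an unknown number of factors. A summary follows in Section 6, and the appendix contains all proofs.

## 2 Mathematical Motivation of the Tests

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(E|Y|^q)^{1/q}$. The letter $C$ denotes absolute constants. A subscript $I$ selects the variables in the set $I$.

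Among $K+1$ linear combinations of the variables, one direction is free of the factors. This direction is unknown, but reflecting it has a known effect on determinants.

**Lemma 1.** *Assume (1) and (2). Let $\mathbf y_t=\mathbf G\mathbf X_{I,t}$, where $\mathbf G$ is a fixed matrix with $K+1$ rows. There are an orthogonal matrix $\mathbf O$ and a matrix $\boldsymbol\Gamma$ with $\det\boldsymbol\Gamma=-1$, depending only on $\mathbf G,\mathbf B_I,\mathbf D_I$, such that replacing $\boldsymbol\theta_{I,t}$ by $\mathbf O\boldsymbol\theta_{I,t}$ replaces $\mathbf y_t$ by $\boldsymbol\Gamma\mathbf y_t$.*

If $\mathbf y_t'$ is formed in the same way from variables outside $I$, then $\det\sum_t\mathbf y_t\mathbf y_t'^{\top}$ is therefore symmetric about zero. Its mean remains zero after symmetric truncation.

The second fact is that a bounded function of a Wishart matrix responds almost linearly to the cross-products in a small block of observations. For a $p\times m'$ matrix $\mathbf Y$, define the vectors $\mathbf S(\mathbf Y)$ and $\mathbf S^\circ(\mathbf Y)$ by
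$$S_{ij}=\frac{(\mathbf Y\mathbf Y^\top)_{ij}}{\sqrt{m'}}\quad(i<j),\qquad S_i^\circ=\frac{(\mathbf Y\mathbf Y^\top)_{ii}-m'}{\sqrt{2m'}}.$$
These variables are orthonormal when $\mathbf Y$ is standard normal.

**Lemma 2.** *Let $\mathbf Y_1,\dots,\mathbf Y_r$ be independent standard normal $p\times m'$ matrices, and let $h\in[0,1]$ be a function of $\sum_b\mathbf Y_b\mathbf Y_b^\top$. Put $\mathbf A=E\{h\mathbf S(\mathbf Y_1)\}$ and $\mathbf A^\circ=E\{h\mathbf S^\circ(\mathbf Y_1)\}$. Then $|\mathbf A|^2+|\mathbf A^\circ|^2\le1/r$. For every integer $q\ge2$ with $64q^3\le r$,*
$$\big\|E(h\mid\mathbf Y_1)-Eh-\mathbf A^\top\mathbf S(\mathbf Y_1)-\mathbf A^{\circ\top}\mathbf S^\circ(\mathbf Y_1)\big\|_q\le Cq^2/r .$$

The bounds do not involve $p$. The first is of the type given by Dembo, Kagan and Shepp [7]. We shall apply the lemma block by block, remove the diagonal term by scale invariance, and replace each $S_{ij}$ by a determinant from Lemma 1.

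## 3 Exact Tests: $p,T$ are Finite

Divide the observations into a pilot sample of length $T_0$, followed by $N$ blocks $\mathcal T_1,\dots,\mathcal T_N$ of length $m$. Take two partitions of the variables into groups such that any two variables are separated by at least one partition. Assign each pair to the first partition that separates it.

For each partition and each variable $i$, with group $I$, choose a matrix $\mathbf G_i$ with $K+1$ rows and put $\mathbf y_{it}=\mathbf G_i\mathbf X_{I,t}$. Using the partition assigned to the pair $i<j$, define
$$\Delta_{b,ij}=\sqrt m\,\det\Big(\frac1m\sum_{t\in\mathcal T_b}\mathbf y_{it}\mathbf y_{jt}^\top\Big). \tag{3}$$
Let $w_{b,ij}$ be weights. The partitions and matrices may depend on the pilot sample, and the weights on all observations before block $b$. All of them may depend on independent auxiliary random numbers.

The determinants need not be jointly symmetric, so we sort the pairs into *batches*. Number the groups of each partition in binary, and order the members of each group. A pair is classified by

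- its partition,
- the first digit in which the numbers of its two groups differ, and
- the position, within its group, of the variable whose group has a zero in that digit.

Pairs with the same classification form a batch. Let $J$ be the number of batches, and let $[x]_\kappa=\max(-\kappa,\min(x,\kappa))$ for some $\kappa>0$. Put $W_0=\alpha\in(0,1)$ and
$$W_b=W_{b-1}+\sum_{\text{batches }\mathcal J}\Big[\sum_{(i,j)\in\mathcal J}w_{b,ij}\Delta_{b,ij}\Big]_\kappa . \tag{4}$$
Let $\nu$ be the first $b\ge0$ with $W_b\notin[J\kappa,1-J\kappa]$, and let $\nu=N$ if there is none. The test rejects with probability $\phi=W_\nu$.

**Theorem 1.** *For any such choice of partitions, matrices and weights:*

*(a) $0\le\phi\le1$ for all data.*

*(b) Under every distribution in $H_0$, $E(\phi\mid\mathbf X_1,\dots,\mathbf X_{T_0})=\alpha$.*

Errors in estimation, or in the computation of the weights, can thus affect the power but not the size.

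## 4 High-Dimensional Tests

### 4.1 Tests with Observed Factors

Put $n=T-K$, $\mathbf X=(\mathbf X_1,\dots,\mathbf X_T)$ and $\mathbf F=(\mathbf f_1,\dots,\mathbf f_T)$. Let the columns of $\mathbf Q_F$ be an orthonormal basis of the orthogonal complement of the rows of $\mathbf F$. With observed factors one can form the $p\times n$ residual matrix $\widehat{\mathbf U}=\mathbf X\mathbf Q_F$. For normal errors under $H_0$, the matrix $\mathbf D^{-1/2}\widehat{\mathbf U}$ is standard normal.

Call a test $\psi:\mathbb R^{p\times n}\to[0,1]$ *invariant* if $\psi(\mathbf C\mathbf Z\mathbf O)=\psi(\mathbf Z)$ for all nonsingular diagonal $\mathbf C$ and orthogonal $\mathbf O$. Its size is $E\psi(\mathbf Z)$ for standard normal $\mathbf Z$. Call an invariant test *$M$-regular* if
$$|\psi(\mathbf Z)-\psi(\mathbf Z')|\le M|\mathbf Z-\mathbf Z'|$$
whenever all rows of $\mathbf Z$ and $\mathbf Z'$ have length $\sqrt n$.

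If $2\ln p\le n$, every invariant test becomes regular after a little noise is added. Rescale the rows to independent $\chi_n$ lengths, multiply by $(1-M^{-2})^{1/2}$, add independent $\mathcal N(0,M^{-2})$ entries, and average the test over these draws. This preserves the standard normal law, and hence the size. The result is $M$-regular for two reasons. A shift $\mathbf x$ moves the law of the noise by at most $M|\mathbf x|/2$ in total variation, and the expected maximum of the row lengths is at most $2\sqrt n$.

### 4.2 Construction of the Exact Test

Given an $M$-regular test $\psi$ of size $\alpha$, apply Section 3 with
$$T_0=\lceil T/M^7\rceil,\quad m=\lceil T^{1/5}\rceil,\quad m'=m-K,\quad N=\lfloor(T-T_0)/m\rfloor,\quad\kappa=T^{-3/10}.$$
Any quantity below that is undefined for the data at hand is set to zero.

*Partitions.* Relabel the variables uniformly at random and put $g=\lfloor p/m\rfloor$. The first partition consists of $g$ intervals of labels whose lengths differ by at most one. The second consists of the residue classes modulo $g$. All groups have between $m$ and $2m$ members. Every pair is separated if $g\ge2m$, which holds in Theorem 2.

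*Pilot estimates.* Let $\mathbf x_i$ be the $i$th row of the pilot data. Scale these rows to unit length, and let the rows of $\check{\mathbf F}$ be $\sqrt{T_0}$ times the first $K$ right singular vectors of the resulting matrix. Put
$$\hat{\mathbf b}_i=\check{\mathbf F}\mathbf x_i^\top/T_0,\qquad \hat d_i=|\mathbf x_i|^2/T_0-|\hat{\mathbf b}_i|^2.$$
These are the rows of $\widehat{\mathbf B}$ and the diagonal entries of $\widehat{\mathbf D}$.

*Determinants.* For $i$ in group $I$, take
$$\mathbf y_{it}=\begin{pmatrix}\mathbf H_I\mathbf X_{I,t}\\ X_{it}/\sqrt{\hat d_i}\end{pmatrix},\qquad \mathbf H_I=(\widehat{\mathbf B}_I^\top\widehat{\mathbf D}_I^{-1}\widehat{\mathbf B}_I)^{-1}\widehat{\mathbf B}_I^\top\widehat{\mathbf D}_I^{-1}.$$

*Imputed factors.* With independent $\mathbf g_t\sim\mathcal N_K(\mathbf 0,\mathbf I)$, put
$$\tilde{\mathbf f}_t=\widehat{\mathbf B}^\top\widehat{\mathbf D}^{-1}\mathbf X_t+\widehat{\mathbf V}^{1/2}\mathbf g_t,\qquad\widehat{\mathbf V}=\mathbf I+\widehat{\mathbf B}^\top\widehat{\mathbf D}^{-1}\widehat{\mathbf B}. \tag{5}$$
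Let $\widehat{\mathbf Z}_b$ be the $p\times m'$ residual matrix of block $b$, computed as in Section 4.1 with $\tilde{\mathbf f}_t$ as the factors.

*Weights.* Split a standard normal $p\times n$ matrix $\mathbf Z$ into $N^*=\lfloor n/m'\rfloor$ blocks $\mathbf Z_b$ of $m'$ columns and a remainder. Let $\boldsymbol\Theta_{b-1}$ be $(\mathbf Z_1,\dots,\mathbf Z_{b-1})$ with rows scaled to unit length, and define
$$\mathbf a_b=E\{\psi(\mathbf Z)\mathbf S(\mathbf Z_b)\mid\boldsymbol\Theta_{b-1}\}. \tag{6}$$
This is an integral over independent chi-distributed row lengths and the later columns, so it contains no unknown parameter. The weights $w_{b,ij}$ are the entries of $\{1-1/(2M)\}\mathbf a_b$, evaluated at the normalized rows of $(\widehat{\mathbf Z}_1,\dots,\widehat{\mathbf Z}_{b-1})$.

### 4.3 The Transfer Theorem

The comparison with $\psi$ uses the following condition.

**(A)** The vectors $\mathbf f_t\sim\mathcal N_K(\mathbf 0,\mathbf I)$ and $\mathbf u_t\sim\mathcal N_p(\mathbf 0,\mathbf D)$ are all independent. The matrix $\boldsymbol\Lambda=\mathbf D^{-1/2}\mathbf B$ and its rows $\boldsymbol\lambda_i^\top$ satisfy
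$$\max_i|\boldsymbol\lambda_i|^2\le M,\qquad\boldsymbol\Lambda^\top\boldsymbol\Lambda\succeq(p/M)\,\mathbf I_K.$$

**Theorem 2.** *There is an absolute constant $\gamma>0$, and for each $\alpha\in(0,1)$ a constant $M_0$, with the following property. Let $M$ be an integer such that*
$$M_0\le M\le T^\gamma,\qquad1\le K\le M,\qquad T/M\le p\le e^M. \tag{7}$$
*Let $\psi$ be an $M$-regular test of size $\alpha$, and let $\phi$ be the test of Section 4.2. Then:*

*(a) $E\phi=\alpha$ under every distribution in $H_0$.*

*(b) Under (A),*
$$\Pr\big\{|\phi-\psi(\widehat{\mathbf U})|>1/M\big\}\le e^{-M}.$$

In (b), $\widehat{\mathbf U}$ is computed from the true factors and the entire sample. The proof uses the imputed factors through a change of measure, whose second moment is only bounded by $\exp(M^C)$. This is why exponential bounds are needed even under the null hypothesis.

## 5 Applications of the Transfer Theorem

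### 5.1 The Tests Based on the Precision Matrix

Let $\mathbf R$ be the correlation matrix corresponding to $\widehat{\mathbf U}\widehat{\mathbf U}^\top$, and write $\mathbf R^{-1}=(r^{ij})$. By the partitioned inverse formula, the block of the sample precision matrix used in [3] is $(\widehat{\mathbf U}\widehat{\mathbf U}^\top)^{-1}$. Hence $T_{el}$, $T_{pr}$ and $T_{LR}$ are increasing functions of
$$\tau_{el}=\sqrt n\max_{i<j}\frac{|r^{ij}|}{\sqrt{r^{ii}r^{jj}}},\qquad\tau_{pr}=\sqrt n\max_j\ln r^{jj},\qquad\tau_{LR}=-\ln\det\mathbf R .$$
When $p/n\to c\in(0,1)$, the statistic $\tau_{LR}$ and each scaled term in the two maxima have null fluctuations of order one.

**Theorem 3.** *Assume (7) and $p\le(1-M^{-1/4})n$. Let $\tau$ be one of these three statistics, and let $c_{1-\alpha}$ be its exact critical value for observed factors and normal errors. There is a test $\phi$, not using the factors, such that:*

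*(a) $E\phi=\alpha$ under every distribution in $H_0$.*

*(b) Under (A), outside an event of probability at most $2e^{-M}$,*
$$\tau>c_{1-\alpha}+M^{-1/2}\ \Rightarrow\ \phi\ge1-1/M,\qquad\tau<c_{1-\alpha}-M^{-1/2}\ \Rightarrow\ \phi\le1/M .$$

### 5.2 Power

**Theorem 4.** *Let $P_0$ satisfy (A). Let $P_1$ be any joint distribution of the factors and errors in (1), with the same $\mathbf B$, and put $H=E_1\ln(dP_1/dP_0)$. Then:*

*(a) In the setting of Theorem 2, $E_1|\phi-\psi(\widehat{\mathbf U})|\le(H+2)/M$.*

*(b) In the setting of Theorem 3, with $\epsilon=2(H+2)/M$,*
$$P_1(\tau>c_{1-\alpha}+M^{-1/2})-\epsilon\le E_1\phi\le P_1(\tau\ge c_{1-\alpha}-M^{-1/2})+\epsilon .$$

We illustrate the condition $H=o(M)$ by four scenarios modelled on those of [3]. Take $M=\lfloor T^\gamma\rfloor$ and $p/T\to c\in(0,1)$.

- **Scenario 1: one correlated pair.** For correlation $\rho$ we have $H=-(T/2)\ln(1-\rho^2)$. The theorem covers $T\rho^2=o(M)$, far beyond the order $\ln p$ produced by the largest null correlation.

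- **Scenario 2: one variable correlated with all others.** Let each of $s\le p/2$ standardized errors be a linear combination of the other $p-s$, plus independent normal noise of variance $1-\rho^2\ge1/2$. Draw the coefficients once, independently from $\mathcal N(0,\rho^2/(p-s))$. For the resulting mixture,
$$H\le s\rho^4T(T+1)/p. \tag{8}$$
With $s=1$, the theorem covers $T\rho^4=o(M)$.

- **Scenario 3: many small correlations.** With $s=\lfloor p/2\rfloor$ in (8), it covers $T^2\rho^4=o(M)$. The Frobenius detection rate of Cai and Ma [5] corresponds to $T\rho^2$ of order one.

- **Scenario 4: an omitted weak factor.** Let the standardized errors have covariance $\mathbf I+h\mathbf v\mathbf v^\top$, where $h<\sqrt c$ is fixed and $\mathbf v$ is uniform on the unit sphere. This mixture is contiguous to $P_0$ (Onatski, Moreira and Hallin [19]). Theorem 2 therefore gives $E_1|\phi-\psi(\widehat{\mathbf U})|\to0$ directly.

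In Scenarios 2–4 the power is averaged over the random coefficients or direction.

### 5.3 Unknown Number of Factors

Let $\hat K$ be the number of eigenvalues of the pilot correlation matrix that exceed $p/\sqrt T$. Suppose that for each number of factors up to $M$ we are given an $M$-regular test of size $\alpha$. Apply Section 4.2 with $\hat K$ in place of $K$, and put $\phi=\alpha$ if $\hat K\notin\{1,\dots,M\}$.

**Theorem 5.** *Assume (7). Then:*

*(a) Under every distribution in $H_0$, $|E\phi-\alpha|\le\Pr(\hat K<K)$.*

*(b) Under (A), $\Pr(\hat K\ne K)\le e^{-2M}$, and Theorem 2(b) holds with the bound $2e^{-M}$.*

## 6 Summary

Exact testing of a factor model does not require the factors to be observed. In the range (7), each regular test for observed factors has a counterpart with constant rejection probability on the whole hypothesis (2). Under normality and strong factors, the two tests agree closely enough to share their power on the alternatives of Theorem 4. In this range the result answers the question of [3], for all three of their tests when $p\le(1-M^{-1/4})(T-K)$.

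The result has limits. The exponent $\gamma$ supplied by the proof is small, and we make no claim about the power at moderate sample sizes. We do not establish power outside the neighbourhoods of Section 5.2, or when some of the $K$ factors are absent or too weak for (A). The size is exact whenever $K$ is an upper bound for the number of factors.

## 7 Appendix

We use the following inequalities for $q\ge2$.

**(I1)** For a standard normal vector $\mathbf g$ and a bounded, weakly differentiable, vector-valued $h$, we have $\|h(\mathbf g)-Eh(\mathbf g)\|_q\le C\sqrt q\,\|\nabla h(\mathbf g)\|_q$ (Pisier [20]).

**(I2)** A polynomial $h$ of degree $k$ in independent standard normal variables, or in independent uniform signs, satisfies $\|h\|_q\le(q-1)^{k/2}\|h\|_2$ (see O'Donnell [18]). By Minkowski's inequality, $h$ may be vector-valued.

**(I3)** Martingale differences satisfy $\|\max_k|\sum_{b\le k}\xi_b|\|_q\le Cq(\sum_b\|\xi_b\|_q^2)^{1/2}$ (Burkholder [4], with the inequalities of Doob and Minkowski).

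**(I4)** For a standard normal $p\times n$ matrix, each of the events $\sigma_{\max}>\sqrt n+\sqrt p+x$ and $\sigma_{\min}<\sqrt n-\sqrt p-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek [6]).

Markov's inequality is used in the form $\Pr(|Y|>e\|Y\|_q)\le e^{-q}$.

### Proof of Lemma 1

Choose $\mathbf c\neq\mathbf 0$ with $\mathbf c^\top\mathbf G\mathbf B_I=\mathbf 0$, and put $\mathbf v=\mathbf D_I^{1/2}\mathbf G^\top\mathbf c$. Then $\mathbf c^\top\mathbf y_t=\sigma_t\mathbf v^\top\boldsymbol\theta_{I,t}$. If $\mathbf v=\mathbf 0$, take $\mathbf O=\mathbf I$ and $\boldsymbol\Gamma=\mathbf I-2\mathbf c\mathbf c^\top/|\mathbf c|^2$. Otherwise take $\mathbf O=\mathbf I-2\mathbf v\mathbf v^\top/|\mathbf v|^2$. This multiplies $\mathbf y_t$ by
$$\boldsymbol\Gamma=\mathbf I-2\mathbf G\mathbf D_I^{1/2}\mathbf v\mathbf c^\top/|\mathbf v|^2,$$
whose determinant is $1-2\mathbf c^\top\mathbf G\mathbf D_I^{1/2}\mathbf v/|\mathbf v|^2=-1$. ∎

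### Proof of Lemma 2

The function $f(\mathbf Y_1)=E(h\mid\mathbf Y_1)$ is even. Write its Hermite expansion as $\sum_kf_k$, where $f_k$ has degree $2k$, and put $f_{\ge k}=\sum_{j\ge k}f_j$.

For a unit vector $\mathbf v\in\mathbb R^r$, let $\mathbf Y_{\mathbf v}=\sum_bv_b\mathbf Y_b$. Orthogonal mixing of the blocks preserves $h$, so $E(h\mid\mathbf Y_{\mathbf v})=f(\mathbf Y_{\mathbf v})$. Mehler's formula gives
$$E\{f_j(\mathbf Y_{\mathbf v})f_j(\mathbf Y_{\mathbf v'})\}=(\mathbf v^\top\mathbf v')^{2j}\|f_j\|_2^2,$$
and different degrees are orthogonal. Averaging over uniform $\mathbf v$ and using the Cauchy–Schwarz inequality,
$$\|f_{\ge k}\|_2^2=E\Big\{h\int f_{\ge k}(\mathbf Y_{\mathbf v})\,d\mathbf v\Big\}\le\Big(\int v_1^{2k}d\mathbf v\Big)^{1/2}\|f_{\ge k}\|_2.$$
Consequently,
$$\|f_{\ge k}\|_2^2\le(2k-1)!!/r^k\le(2k/r)^k. \tag{9}$$

The polynomial $f_1$ is invariant under right rotations of $\mathbf Y_1$. It is therefore equal to $\mathbf A^\top\mathbf S+\mathbf A^{\circ\top}\mathbf S^\circ$, and (9) with $k=1$ proves the first claim.

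By (I2), $\|f_k\|_{2q}\le(8q^2k/r)^{k/2}$, and the base is at most $1/4$ for $k\le2q$. Thus $\|\sum_{k=2}^{2q-1}f_k\|_{2q}\le Cq^2/r$. As $f$ is bounded, we also get $\|f_{\ge2q}\|_{2q}\le C$. Finally,
$$E|f_{\ge2q}|^q\le\|f_{\ge2q}\|_2\,\|f_{\ge2q}\|_{2q}^{q-1}\le(4q/r)^qC^{q-1}.$$
Hence $\|f_{\ge2}\|_q\le Cq^2/r$. ∎

### Proof of Theorem 1

Each step in (4) has absolute value at most $J\kappa$. The stopping rule then gives (a).

For (b), condition on the auxiliary numbers, the whole process $(\mathbf f_t,\sigma_t)$, and all $\boldsymbol\theta_t$ before block $b$. The partitions, matrices and weights are now fixed.

Consider one batch. In each group with a zero in the batch's digit, at most one variable $i$ occurs in the batch. Apply the orthogonal matrix that Lemma 1 assigns to $\mathbf G_i$, in all these groups at once and for all $t\in\mathcal T_b$. The groups are disjoint, so this is an orthogonal transformation of $\boldsymbol\theta_t$ and preserves the conditional distribution. The groups with a one in that digit are unchanged. Every determinant in the batch therefore changes its sign.

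It follows that each truncated sum in (4) has conditional mean zero. So $W_b$ is a martingale, and optional stopping proves (b). ∎

### Auxiliary Results for Theorem 2

We write $x\lesssim y$ for $x\le M^Cy$. Finitely many such exponents occur, and $\gamma$ is chosen last. Every expression of the form $M^CT^{-1/10}$ below is then smaller than any required fixed negative power of $M$.

The construction is unchanged by positive rescaling of the variables. We therefore take $\mathbf D=\mathbf I$ and write $\mathbf X_t=\boldsymbol\Lambda\mathbf f_t+\mathbf u_t$. The definitions give
$$J\lesssim T^{1/5},\qquad N\le T^{4/5},\qquad r_b:=N^*-b+1\gtrsim T^{4/5}\quad(b\le N).$$

In the next two lemmas, $\mathbf Z$ is a standard normal $p\times n$ matrix with rows $\mathbf z_i$. Regularity and scale invariance imply that the rows of $\nabla\psi$ satisfy, almost everywhere,
$$\langle\mathbf z_i,\nabla_i\psi\rangle=0,\qquad\sum_i|\mathbf z_i|^2|\nabla_i\psi|^2\le M^2n. \tag{10}$$
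If $\ell_1,\dots,\ell_p$ have the $\chi_k$ distribution and $q$ is even with $\ln p\le q\le k/2$, then $E\ell_i^{-q}\le(k-q)^{-q/2}$. Hence
$$\|\max_i\ell_i^{-1}\|_q\le C/\sqrt k. \tag{11}$$

**Lemma 3.** *Let $q$ be even with $M\le q\le n/2$. Let $\mathbf P$ be an orthogonal projection in $\mathbb R^p$ with diagonal entries at most $\beta$, and let $\mathbf Q$ be an orthogonal projection of rank $k$ in $\mathbb R^n$. Then:*

*(a) $\|\psi-E\{\psi\mid(\mathbf I-\mathbf P)\mathbf Z(\mathbf I-\mathbf Q)\}\|_q\le CqM(\sqrt\beta+\sqrt{k/n})$.*

*(b) The vector $\boldsymbol\delta^{\mathbf Q}$ with entries $\delta_i^{\mathbf Q}=\langle\mathbf z_i\mathbf Q,\nabla_i\psi\rangle$ satisfies $\|\boldsymbol\delta^{\mathbf Q}\|_q\le C\sqrt qM$.*

*Proof.* Let $\mathbf E$ be a diagonal matrix of independent uniform signs, and let $\mathbf O$ be an independent uniform orthogonal matrix. By invariance, $(\mathbf Z,\nabla\psi)$ has the distribution of $(\mathbf E\mathbf Z\mathbf O,\mathbf E\nabla\psi\,\mathbf O)$.

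(a) Applying (I1) conditionally bounds the left side by $C\sqrt q(\|\mathbf P\nabla\psi\|_q+\|\nabla\psi\,\mathbf Q\|_q)$. Fix $\mathbf Z$. The second moment of $|\mathbf P\mathbf E\nabla\psi|$ is at most $\beta|\nabla\psi|^2$. By (I2), its $L^q$ norm is at most $\sqrt{q\beta}\,|\nabla\psi|$.

A coordinate of a uniform unit vector in $\mathbb R^n$ has $L^q$ norm at most $\sqrt{q/n}$. Minkowski's inequality in $L^{q/2}$ thus bounds the $L^q$ norm of $|\nabla\psi\,\mathbf O\mathbf Q|$ by $\sqrt{qk/n}\,|\nabla\psi|$. Finally, $\|\nabla\psi\|_q\le CM$ by (10) and (11).

(b) Given $\mathbf Z$ and $\mathbf z_i\mathbf O$, the vector $\nabla_i\psi\,\mathbf O$ is uniform on a sphere orthogonal to $\mathbf z_i\mathbf O$. Given $\mathbf Z$, the $L^q$ norm of $\langle\mathbf z_i\mathbf O\mathbf Q,\nabla_i\psi\,\mathbf O\rangle$ is therefore at most $|\mathbf z_i||\nabla_i\psi|\sqrt{q/(n-1)}$. Apply Minkowski's inequality and (10). ∎

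From now on $q$ is even with $2M\le q\le M^{C_1}$. The constant $C_1$ is fixed in Step 3 of the proof of Theorem 2, using bounds that do not involve $q$.

Put $\psi_b=E(\psi\mid\mathbf Z_1,\dots,\mathbf Z_b)$ and $\mathbf S_b=\mathbf S(\mathbf Z_b)$. The next lemma is an approximate discrete analogue of the Clark–Ocone representation.

**Lemma 4.** *We have $|\mathbf a_b|\le r_b^{-1/2}$ for $b\le N$, and*
$$\Big\|\max_{k\le N}\Big|\psi_k-\alpha-\sum_{b\le k}\mathbf a_b^\top\mathbf S_b\Big|\Big\|_q\lesssim T^{-1/10}.$$

*Proof.* Let $E_{b-1}$ denote expectation given the first $b-1$ blocks. Integrate out the remainder columns and apply Lemma 2 to blocks $b,\dots,N^*$. This gives
$$\psi_b-\psi_{b-1}=\mathbf A_b^\top\mathbf S_b+\mathbf A_b^{\circ\top}\mathbf S^\circ(\mathbf Z_b)+\varrho_b,\qquad\|\varrho_b\|_q\lesssim T^{-4/5},$$
where $\mathbf A_b=E_{b-1}(\psi\mathbf S_b)$ and $|\mathbf A_b|\le r_b^{-1/2}$. The first claim follows because $\mathbf a_b=E(\mathbf A_b\mid\boldsymbol\Theta_{b-1})$.

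For the diagonal term, let $\mathbf Q$ project on the columns of blocks $b,\dots,N^*$. Exchangeability of these blocks and Gaussian integration by parts give
$$A^\circ_{b,i}=\frac{E_{b-1}\{\psi\,(|\mathbf z_i\mathbf Q|^2-r_bm')\}}{r_b\sqrt{2m'}}=\frac{E_{b-1}\delta_i^{\mathbf Q}}{r_b\sqrt{2m'}}.$$
Hence $\|\mathbf A_b^\circ\|_q\lesssim T^{-4/5}$ by Lemma 3(b).

Next we compare $\mathbf A_b$ with $\mathbf a_b$. They coincide for $b=1$. For $b\ge2$, let $\mathbf Q$ now project on the first $b-1$ blocks, and put $\ell_i=|\mathbf z_i\mathbf Q|$. For fixed $\boldsymbol\Theta_{b-1}$,
$$\ell_i\,\partial\mathbf A_b/\partial\ell_i=E_{b-1}(\delta_i^{\mathbf Q}\mathbf S_b).$$
Differentiation under the expectation is allowed, since $\delta_i^{\mathbf Q}$ is bounded by (10). The variable $\delta_i^{\mathbf Q}$ is symmetric in blocks $b,\dots,N^*$, and the entries of $\mathbf S_b,\dots,\mathbf S_{N^*}$ are orthonormal. Bessel's inequality yields
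$$|E_{b-1}(\delta_i^{\mathbf Q}\mathbf S_b)|^2\le E_{b-1}\{(\delta_i^{\mathbf Q})^2\}/r_b.$$

Given $\boldsymbol\Theta_{b-1}$, the $\ell_i$ are distributed as the lengths of independent standard normal vectors of dimension at least $m'$. Apply (I1) to these vectors, and then (11) and Lemma 3(b):
$$\|\mathbf A_b-\mathbf a_b\|_q\le C\sqrt{q/r_b}\,\|\max_i\ell_i^{-1}\|_{2q}\|\boldsymbol\delta^{\mathbf Q}\|_{2q}\lesssim T^{-1/2}.$$

By (I2), applied to block $b$, the martingale difference $\psi_b-\psi_{b-1}-\mathbf a_b^\top\mathbf S_b$ now has $L^q$ norm $\lesssim T^{-1/2}$. Since $\sqrt N\,T^{-1/2}\le T^{-1/10}$, (I3) completes the proof. ∎

**Lemma 5.** *Under (A), the following statements hold together with probability at least $1-e^{-2M}$:*

*(a) For some orthogonal $\mathbf O$, $\max_i(|\hat{\mathbf b}_i-\mathbf O\boldsymbol\lambda_i|+|\hat d_i-1|)\lesssim T^{-1/2}$.*

*(b) Every group satisfies $\boldsymbol\Lambda_I^\top\boldsymbol\Lambda_I\succeq\{|I|/(2M)\}\mathbf I$.*

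*(c) $\hat K=K$.*

*Proof.* Let $\mathbf F_0$ and $\mathbf U_0$ be the pilot factors and errors. By Bernstein's inequality and $p\le e^M$, all sample second moments of $(\mathbf f_t,\mathbf u_t)$ are within $M^CT^{-1/2}$ of their means, except with probability $e^{-3M}$. By (I4) and $p\ge T/M$, we have $\|\mathbf U_0\|\lesssim\sqrt p$, except with the same probability. In particular, $1/2\le|\mathbf x_i|^2/T_0\le3M$.

The normalized pilot matrix is then the sum of two terms. The first has the row space of $\mathbf F_0$, and its $K$th singular value is $\gtrsim\sqrt p$. The second has norm $\lesssim\sqrt{p/T}$. Weyl's inequality gives (c).

Multiply the normalized matrix on the right by the projection on the complement of the rows of $\mathbf F_0$. Only the second term survives. Since the first $K$ singular values are $\gtrsim\sqrt p$, it follows that $\|\check{\mathbf F}-\mathbf L\mathbf F_0\|\lesssim1$ for some $K\times K$ matrix $\mathbf L$. As $\check{\mathbf F}\check{\mathbf F}^\top=T_0\mathbf I$, we get $\|\mathbf L\mathbf L^\top-\mathbf I\|\lesssim T^{-1/2}$. The orthogonal polar factor $\mathbf O$ of $\mathbf L$ thus satisfies $\|\check{\mathbf F}-\mathbf O\mathbf F_0\|\lesssim1$. Inserting this and the bounds on the sample moments into the definitions of $\hat{\mathbf b}_i$ and $\hat d_i$ proves (a).

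Each group is a uniform random subset with at least $m$ elements. By Hoeffding's inequality for sampling without replacement [13], an entry of $\boldsymbol\Lambda_I^\top\boldsymbol\Lambda_I/|I|-\boldsymbol\Lambda^\top\boldsymbol\Lambda/p$ exceeds $1/(2MK)$ in modulus with probability at most $2\exp\{-m/(8M^6)\}$. A union bound over entries and groups gives (b). ∎

Call the pilot sample and the labelling *good* if the conclusions of Lemma 5 hold. Given them, we may rotate the loadings and the later factors so that $\mathbf O=\mathbf I$. In the rest of the proof of Theorem 2, $\mathbf Z_b$ is the residual matrix of block $b$ computed with the true factors. These matrices are independent and standard normal, so Lemma 4 applies to them.

**Lemma 6.** *Under (A), given a good pilot sample and labelling, $\|\Delta_{b,ij}-S_{b,ij}\|_q\lesssim T^{-1/10}$ for all $b$ and $i<j$.*

*Proof.* Lemma 5 gives $\|\mathbf H_I\|\lesssim m^{-1/2}$ and $\|\mathbf H_I\boldsymbol\Lambda_I-\mathbf I\|\lesssim T^{-1/2}$. Subtracting a linear combination of the first $K$ coordinates of $\mathbf y_{it}$ from the last does not change (3). We may therefore replace the last coordinate by
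$$e_{it}=\hat d_i^{-1/2}\big\{u_{it}-\boldsymbol\lambda_i^\top(\mathbf H_I\boldsymbol\Lambda_I)^{-1}\mathbf H_I\mathbf u_{I,t}\big\},$$
and likewise for $j$. This variable depends only on the errors of its own group, and $\|e_{it}-u_{it}\|_2\lesssim T^{-1/10}$.

The two groups have independent errors. The matrix in (3) thus becomes $\operatorname{diag}(\mathbf I_K,0)+\mathcal E$, where each entry of $\mathcal E$ is a quadratic polynomial in normal variables with $L^2$ norm at most some $\varepsilon\lesssim T^{-1/10}$. Its determinant is the sum of the principal minors of $\mathcal E$ that contain the last index. By Hölder's inequality and (I2), those of order at least two have total $L^q$ norm at most
$$\sum_{k=2}^{K+1}K^{k-1}k!\,(kq\varepsilon)^k\lesssim T^{-1/5}.$$

Thus $\Delta_{b,ij}$ is within $M^CT^{-1/10}$ of $m^{-1/2}\sum_te_{it}e_{jt}$ in $L^q$. Replacing $e$ by $u$ in this sum costs $\lesssim T^{-1/10}$ in $L^2$, because the differences are independent and centred. Given the factors, passing from $m^{-1/2}\sum_tu_{it}u_{jt}$ to $S_{b,ij}$ costs at most $C\sqrt{K/m}$ in $L^2$. Both differences are quadratic in the errors, so (I2) completes the proof. ∎

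### Proof of Theorem 2

Part (a) is a special case of Theorem 1. We prove (b).

Let $\mathbf P$ project on the columns of $\boldsymbol\Lambda$, and put $\boldsymbol\Pi=\mathbf I-\mathbf P$. By (A), the diagonal entries of $\mathbf P$ are at most $M^2/p\lesssim1/T$. Consider the conditional expectation of $\psi(\mathbf Z)$ given $\boldsymbol\Pi$ times the first $Nm$ columns of a standard normal $\mathbf Z$. Let $\bar\psi$ be this function evaluated at the vectors $\boldsymbol\Pi\mathbf X_t=\boldsymbol\Pi\mathbf u_t$ of the $N$ blocks. It depends on the data but not on the factors, and it is invariant under rotations of these $Nm$ columns. We compare both tests with $\bar\psi$.

*Step 1: the test with observed factors.* Condition on the factors. The basis $\mathbf Q_F$ can be chosen so that $(\mathbf Z_1,\dots,\mathbf Z_N)$ forms the first $Nm'$ columns of $\widehat{\mathbf U}$. There are $n-Nm'\le2T_0$ other columns. Lemma 3(a) with $q=2M$ gives
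$$\|\psi(\widehat{\mathbf U})-\psi_N\|_{2M}\le CM^{-3/2}. \tag{12}$$

Similarly, rotate the $Nm$ error vectors of the blocks so that $(\mathbf Z_1,\dots,\mathbf Z_N)$ comes first, and complete them by independent columns to a standard normal $p\times n$ matrix. Start from the conditional expectation of $\psi$ given the first $Nm$ columns. We obtain $\psi_N$ by integrating out $NK$ of these columns. We obtain $\bar\psi$ by integrating out their components in the range of $\mathbf P$. Conditional expectation contracts $L^q$, so Lemma 3(a) yields
$$\|\psi_N-\bar\psi\|_q\le CqM\big(\sqrt{NK/n}+M/\sqrt p\big)\lesssim T^{-1/10}. \tag{13}$$
This bound does not involve the pilot sample.

*Step 2: the exact test run with the true factors.* Condition on a good pilot sample and labelling. Let $\phi^\circ$ be the test obtained by using $\mathbf f_t$ instead of $\tilde{\mathbf f}_t$, so that $\widehat{\mathbf Z}_b=\mathbf Z_b$.

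The vector $\mathbf a_b$ is independent of block $b$. Since $\psi$ is invariant under sign changes of the rows, $(a_{b,ij})$ has the distribution of $(\varepsilon_i\varepsilon_ja_{b,ij})$ for independent uniform signs $\varepsilon_i$. Let $\mathcal J$ be any set of pairs and let $Y_{ij}$ be functions of block $b$. Applying (I2) to the signs, and then Minkowski's inequality and $|\mathbf a_b|\le r_b^{-1/2}$, gives
$$\Big\|\sum_{\mathcal J}a_{b,ij}Y_{ij}\Big\|_q\le q\,r_b^{-1/2}\max_{i<j}\|Y_{ij}\|_q. \tag{14}$$

Take $Y_{ij}=\Delta_{b,ij}$. By Lemma 6, each batch sum has $L^q$ norm $\lesssim T^{-2/5}$, which is below $\kappa/e$. No truncation occurs in (4), except with probability $NJe^{-q}$.

Now take $Y_{ij}=\Delta_{b,ij}-S_{b,ij}$ and sum over all pairs. By Lemmas 1 and 6, these sums are martingale differences with $L^q$ norm $\lesssim T^{-1/2}$. Combining (I3) with Lemma 4 shows that, except with probability $e^{-q}$,
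$$\max_{k\le N}\Big|\alpha+\sum_{b\le k}\sum_{i<j}a_{b,ij}\Delta_{b,ij}-\psi_k\Big|\lesssim T^{-1/10}.$$

On these events, $W_k$ is within $M^CT^{-1/10}$ of $\alpha/(2M)+\{1-1/(2M)\}\psi_k$ for every $k$. If $M_0\ge1/\min(\alpha,1-\alpha)$, the latter number is at distance at least $1/(2M^2)$ from both $0$ and $1$. As $J\kappa\lesssim T^{-1/10}$, the process does not stop early. Together with (13), this gives
$$\Pr\{|\phi^\circ-\bar\psi|>3/(4M)\}\le(NJ+2)e^{-q}. \tag{15}$$
The same argument, with Markov's inequality applied at $eT^{1/20}$ times the $L^q$ norms, multiplies the right side of (15) by $T^{-q/20}$. All errors are then $\lesssim T^{-1/20}$, and the batch sums are $\lesssim T^{-7/20}$, which still suffices for small $\gamma$. Since $NJ+2\le T^2$ and we may take $q\ge40$, the right side of (15) can be replaced by $e^{-q}$.

*Step 3: the imputed factors.* Keep the same conditioning. Put
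$$\mathbf V=\mathbf I+\boldsymbol\Lambda^\top\boldsymbol\Lambda,\qquad\mathbf L=\widehat{\mathbf B}^\top\widehat{\mathbf D}^{-1}\boldsymbol\Lambda(\boldsymbol\Lambda^\top\boldsymbol\Lambda)^{-1}.$$
Lemma 5 implies
$$|\widehat{\mathbf D}^{-1}\widehat{\mathbf B}-\boldsymbol\Lambda|\lesssim\sqrt{p/T},\qquad\|\mathbf L-\mathbf I\|\lesssim T^{-1/2},\qquad\|\widehat{\mathbf V}-\mathbf V\|\lesssim pT^{-1/2}.$$
Equation (5) can be written as $\tilde{\mathbf f}_t=\mathbf L\mathbf V\mathbf f_t^*$, where
$$\mathbf f_t^*=\mathbf V^{-1}\boldsymbol\Lambda^\top\mathbf X_t+\mathbf V^{-1/2}\mathbf g_t^*,\qquad\mathbf g_t^*=\mathbf V^{-1/2}\mathbf L^{-1}\big(\widehat{\mathbf B}^\top\widehat{\mathbf D}^{-1}\boldsymbol\Pi\mathbf u_t+\widehat{\mathbf V}^{1/2}\mathbf g_t\big).$$
The eigenvalues of $\mathbf V$ lie between $p/M$ and $2pM$, and $\boldsymbol\Lambda^\top\boldsymbol\Pi=\mathbf 0$. The vectors $(\mathbf f_t,\mathbf u_t,\mathbf g_t^*)$ are therefore independent over $t$ and normal, with covariance $\mathbf I+\boldsymbol\Xi$ where $|\boldsymbol\Xi|\lesssim T^{-1/2}$.

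Let $P$ be their joint law, and let $P^*$ be the law under which they are standard normal. Then
$$E^*(dP/dP^*)^2=\det(\mathbf I-\boldsymbol\Xi^2)^{-Nm/2}\le\exp(T|\boldsymbol\Xi|^2)\le\exp(M^{C_2}),$$
where the absolute constant $C_2$ does not depend on $q$.

Under $P^*$, the distribution of $\mathbf f_t^*$ given $\mathbf X_t$ is $\mathcal N(\mathbf V^{-1}\boldsymbol\Lambda^\top\mathbf X_t,\mathbf V^{-1})$. This is also the distribution of $\mathbf f_t$ given $\mathbf X_t$. So $(\mathbf X_t,\mathbf f_t^*)$ has the law of $(\mathbf X_t,\mathbf f_t)$. Moreover, regression on $\tilde{\mathbf f}_t$ is the same as regression on $\mathbf f_t^*$. Since $\bar\psi$ is a function of the $\mathbf X_t$ alone, the conclusion of Step 2 holds for $\phi$ under $P^*$.

Choose the smallest even $q\ge M^{C_2}+4M$, which fixes $C_1$. The Cauchy–Schwarz inequality gives
$$P\{|\phi-\bar\psi|>3/(4M)\}\le\exp\{(M^{C_2}-q)/2\}\le e^{-2M}. \tag{16}$$

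*Step 4: conclusion.* Combine Lemma 5 with (12), (13) and (16). Outside an event of probability $4e^{-2M}\le e^{-M}$,
$$|\phi-\psi(\widehat{\mathbf U})|\le\frac3{4M}+CM^{-3/2}+M^CT^{-1/10}\le\frac1M,$$
provided $M_0$ is large and $\gamma$ is small. ∎

### Proof of Theorem 3

Let $\mathbf Z$ have rows of length $\sqrt n$ and smallest singular value $\sigma>0$. Put $\mathbf W=\mathbf Z\mathbf Z^\top$ and $\mathbf W^{-1}=(v_{ij})$. A perturbation $d\mathbf Z$ satisfies $|\mathbf W^{-1/2}\,d\mathbf W\,\mathbf W^{-1/2}|\le2|d\mathbf Z|/\sigma$. Therefore
$$|d\ln\det\mathbf W|\le2\sqrt p\,|d\mathbf Z|/\sigma,\qquad|dv_{ij}|\le2\sqrt{v_{ii}v_{jj}}\,|d\mathbf Z|/\sigma .$$
Each of the three statistics thus has local Lipschitz constant at most $4\sqrt n/\sigma$.

Put $s=1-\sqrt{p/n}\ge M^{-1/4}/2$ and $h(x)=\max(0,\min(x,1))$. With $\chi=h\{3\sigma/(s\sqrt n)-1\}$, define for $0\le y\le1$
$$\psi^{(y)}=\chi\,h\{\sqrt M(\tau-c_{1-\alpha})+y\}+(1-\chi)y,$$
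and extend this function by scale invariance.

The test $\psi^{(y)}$ is invariant. Where $\chi>0$ we have $\sigma>s\sqrt n/3$, so its local Lipschitz constant is at most $C\sqrt M/s$. Geodesic and Euclidean distances on a product of spheres differ by a factor of at most $\pi/2$. As $C\sqrt M/s\le2CM^{3/4}$, the test is $M$-regular for large $M_0$.

We have $\psi^{(0)}\le\mathbf 1\{\tau>c_{1-\alpha}\}\le\psi^{(1)}$. By continuity, some $\psi^{(y)}$ has size exactly $\alpha$. It equals the indicator whenever $\chi=1$ and $|\tau-c_{1-\alpha}|>M^{-1/2}$.

Apply (I4) with $x=s\sqrt n/6$, and the bound $\Pr(|\mathbf z_i|>\sqrt n+x)\le e^{-x^2/2}$ to the rows before normalization. This gives $\Pr(\chi<1)\le(p+1)e^{-s^2n/72}\le e^{-M}$. Theorem 2 completes the proof. ∎

### Proof of Theorem 4 and of (8)

For any event $A$, the data processing inequality gives $H\ge P_1(A)\ln\{1/P_0(A)\}-\ln2$. Hence $P_0(A)\le e^{-M}$ implies $P_1(A)\le(H+\ln2)/M$. Applying this to the exceptional event of Theorem 2 proves (a). Applying it also to $\{\chi<1\}$ proves (b).

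For (8), let $\mathbf Y$ be the $(p-s)\times T$ matrix of the other standardized errors. Given $\mathbf Y$, the remaining $s$ rows are independent $\mathcal N_T(\mathbf 0,\mathbf I+\boldsymbol\Xi)$ vectors with $\boldsymbol\Xi=\rho^2\{\mathbf Y^\top\mathbf Y/(p-s)-\mathbf I\}$. Since $x-\ln(1+x)\le x^2$ for $x\ge-1/2$,
$$H\le\frac s2E|\boldsymbol\Xi|^2=\frac{s\rho^4T(T+1)}{2(p-s)},$$
which implies (8). ∎

### Proof of Theorem 5

The estimate $\hat K$ is a function of the pilot sample. A model with $K$ factors is also a model with any larger number of factors. By Theorem 1(b), the conditional mean of $\phi$ given the pilot sample therefore equals $\alpha$ on $\{\hat K\ge K\}$. This proves (a). Part (b) follows from Lemma 5(c) and Theorem 2(b). ∎
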